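\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rb}{\overline{\rho}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Sacc}{S_{\mathrm{acc}}}

\begin{document}

\title{\textbf{An elementary proof of Winter's lower bound\\
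on the weak locking capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter separated the weak locking capacity of quantum channels from their
private capacity. His main theorem concerns finite-dimensional channels whose
complement is classical-quantum (cq), and bounds their weak locking capacity
from below by the minimum output entropy of an associated measurement. We give
a short, self-contained proof of this theorem. The code multiplies every block
of the input by the same secret element of a finite field. Its analysis needs
the chain rule and the inequalities of Jensen and Pinsker, but no smooth
entropies, no imported additivity theorem and no short-seed extractors. Both of
Winter's separations follow, the one for symmetric channels included.

A separate duality argument proves, for orders $\alpha>1$, the additivity of the
constrained minimum output R\'enyi entropy of measurements that Winter
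conjectured. With it, the same code attains the weak locking capacity of every
finite-dimensional complement of a cq-channel.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A short classical key can decide whether a long message encoded in quantum
states is readable or almost invisible to every measurement. This effect,
information locking~\cite{DHLST}, is the reason why secrecy against a measuring
eavesdropper is weaker than secrecy against one who keeps her quantum
system~\cite{KRBM}. Guha \emph{et al.}~\cite{Guha} turned the weaker notion into
a channel capacity, and Winter~\cite{Winter} proved that it can exceed the
private capacity by an arbitrary amount. Our purpose is to give a simpler proof
of the coding theorem behind his result.

\medskip
We use the definitions of~\cite{Winter}. Hilbert spaces are finite dimensional
and logarithms are natural, so that one bit is $\log 2$. A channel $\cN$ from
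Alice to Bob comes from an isometry $V:A\hookrightarrow B\ox E$, and Eve holds
the output of the complementary channel $\cN^c(\cdot)=\tr_B V(\cdot)V^\dagger$.
An \emph{$(n,\epsilon)$-code} encodes a uniform message $W\in\{1,\dots,N\}$ into
states $\tau_w$ on $A^n$, so that some measurement by Bob returns $W$ with error
probability at most $\epsilon$. It is \emph{$\delta$-weakly-locked} if for every
POVM $(Q_j)$ on $E^n$, with outcome $J$, there is a distribution $\Omega$ such
that
\begin{equation}
  \label{eq:locked}
  \| P_{WJ}-P_W\ox\Omega \|_1\le\delta .
\end{equation}
Alice and Bob may also use an ideal qubit channel $o(n)$ times. In particular
they may share $o(n)$ bits of secret key. The \emph{weak locking capacity}
$L_W(\cN)$ is the supremum of the asymptotic rates $\frac1n\log N$ attainable
with $\epsilon,\delta\to0$. The \emph{private capacity} $P(\cN)$ is defined
likewise, with Eve's unmeasured system in place of $J$ in (\ref{eq:locked}).
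If $\cN$ is degradable, meaning that Bob can simulate Eve's output from his own,
then~\cite{DevetakShor,Smith}
\begin{equation}
  \label{eq:P}
  P(\cN)=\max_\sigma\ S(\cN(\sigma))-S(\cN^c(\sigma)).
\end{equation}

\medskip
Winter's main theorem, \cite[Thm.~10]{Winter}, is Theorem~\ref{thm:main} below.
His proof first bounds the smooth min-entropy of Alice's whole input string,
given Eve's outcome. For this it combines King's additivity theorem~\cite{King},
a comparison of smooth and R\'enyi entropies~\cite{RennerWolf}, and a continuity
estimate in the R\'enyi order~\cite{Tomamichel}. An earlier route to such a
bound uses Azuma's inequality and a truncation~\cite{DFRSS}. The proof then
invokes an extractor which, from a short seed, recovers nearly all the
min-entropy of an arbitrary source~\cite{Vadhan}. To our knowledge no simpler
proof has appeared. The later protocols of Lupo and Lloyd~\cite{LL1,LL2} have a
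different aim, namely high rates for channels with symmetry.

The simplification comes from not passing to the min-entropy of the whole
string. That step forgets that Eve is uncertain about \emph{each letter, even
given all earlier ones}. If we retain this fact, we can cut the string into
blocks and apply one and the same universal hash function to all of them. The
seed is then short just because a block is short. Moreover, hashing a block
requires only a bound on one moment, obtained by summing over its letters one at
a time. All four imported results become unnecessary.

The individual devices have precedents. From Winter we keep the exchange of
ensembles with measurements, and the conversion of a key into a code by
conditional sampling. Conditioning letter by letter is the starting point of
Damg{\aa}rd \emph{et al.}~\cite{DFRSS}. Universal hashing is due to Carter and
Wegman~\cite{CarterWegman}, and the estimate (\ref{eq:hash}), which we derive in
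full, is Hayashi's~\cite[Thm.~1]{Hayashi}. Reusing a hash function along a block
source goes back to~\cite{ChorGoldreich,Zuckerman}; see also~\cite{ChungVadhan},
and~\cite{BellareTessaro} for seed recycling in classical wiretap codes. Our
contribution is to see that these elementary steps suffice against a joint
measurement of all of Eve's systems.

\medskip
Section~\ref{sec:cq} introduces the channels and Winter's upper bound.
Section~\ref{sec:main} contains the entire proof of the main theorem, and the
first separation. Section~\ref{sec:sym} derives the second separation. In
Section~\ref{sec:further} we go beyond the main theorem and show that the code
attains the upper bound, using an additivity result proved in
Appendix~\ref{app}.

\section{Channels with a cq-complement}
\label{sec:cq}

Let $\{\ket{i}:i\in\cI\}$ be an orthonormal basis of $A$. The channel $\cN$ is a
\emph{Schur multiplier} if its complement is a cq-channel,
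$\cN^c(\ket{i}\!\langle i'|)=\delta_{ii'}\rho_i$. Up to an isometry on Bob's
side, this means that
\[
  V\ket{i}=\ket{i}^{B_1}\ket{\psi_i}^{B_2E},\qquad B=B_1\ox B_2,
\]
where $\psi_i$ purifies $\rho_i$. So if Alice sends the letter $i$, Bob reads it
without error and Eve receives $\rho_i$. Such a channel is degradable, since Bob
can measure $B_1$ and prepare $\rho_i$.

For a random letter $I$ with distribution $p$, the \emph{accessible
equivocation} is $\Sacc(I|E)=\min_{(Q_j)}H(I|J)$, where
$\Pr\{I=i,J=j\}=p_i\tr\rho_iQ_j$. It gives the following upper bound, which
plays no role in the proof of Theorem~\ref{thm:main}. For completeness we
include a condensed form of Winter's argument.

\begin{proposition}[{Winter~\cite[Prop.~3]{Winter}}]
  \label{prop:upper}
  Every Schur multiplier satisfies $L_W(\cN)\le\max_p\Sacc(I|E)$.
\end{proposition}

\begin{proof}
Take a sequence of codes with $\epsilon,\delta\to0$, and write $B$, $E$ for the
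total outputs. Decompose each $\tau_w$ into pure states, and let $T$ record both
$W$ and the pure state sent. Let $Y=(I_0,I_1,\dots,I_n)$ be the result of
measuring the ideal qubits and the $n$ registers $B_1$ in their standard bases.
Given $Y$, Eve's state does not depend on $T$. Let her measure the $u$-th system
optimally for the distribution of $I_u$, for each $u$. Her total outcome $J$
then satisfies $H(Y|J)\le n\max_p\Sacc(I|E)+o(n)$.

Purity gives $S(B|T)=S(E|T)$. Dephasing cannot lower entropy, so
$S(B)\le H(Y)+S(E|Y)$. Together with the Holevo bound, these give
\[
  I(T:B)\le H(Y)-I(Y:E|T)\le H(Y)-I(Y:J|T).
\]
By degradability, $I(T:B|W)\ge I(T:J|W)$. Subtracting, we get
\[
  I(W:B)\le H(Y)-I(Y:J|T)-I(T:J|W)=H(Y|J)+I(W:J).
\]
Finally, $I(W:B)\ge(1-\epsilon)\log N-\log2$ by Fano's inequality, and
$I(W:J)\le4\delta\log N+O(1)$ by (\ref{eq:locked}) and the continuity of
conditional entropy~\cite{AlickiFannes}.
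\end{proof}

\section{The lower bound on $L_W$}
\label{sec:main}

Fix a distribution $p$ on $\cI$, and put $a=|\cI|$, $\omega_i=p_i\rho_i$ and
$\rb=\sum_i\omega_i$. For a string $y$, let $\omega_y$ be the tensor product of
the $\omega_i$ over its letters. We restrict $E$ to the support of $\rb$. Then
$M_i=\rb^{-1/2}\omega_i\rb^{-1/2}$ is a POVM. Write $\cM(\psi)=(\tr\psi M_i)_i$
for its outcome distribution, and
\[
  \Hh(\cM)=\min_{\psi\text{ state}}H(\cM(\psi)).
\]

Consider the following \emph{i.i.d.\ experiment}. Alice sends $n=k\ell$
independent letters $I_1,\dots,I_n\sim p$, and Eve applies an arbitrary POVM
$(Q_j)$ on $E^n$, so that
\[
  \Pr\{I^n=y,\ J=j\}=\tr\omega_yQ_j .
\]
Cut $I^n$ into consecutive blocks $X_1,\dots,X_\ell$ of length $k$. Put
$Z_t=(J,X_1,\dots,X_{t-1})$, and let $P_t(x|z)=\Pr\{X_t=x\,|\,Z_t=z\}$.

\begin{lemma}
  \label{lem:moment}
  For every $s>0$ and every $t$,
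  \[
    \EE\,P_t(X_t|Z_t)^s\le e^{-sk(\Hh(\cM)-sa)} .
  \]
\end{lemma}

\begin{proof}
We have $e^{-v}\le1-v+v^2$ for $v\ge0$, and $v(\log v)^2\le1$ for $0<v\le1$.
So every distribution $q$ on $\cI$ satisfies
\begin{equation}
  \label{eq:taylor}
  \sum_iq_i^{1+s}\le1-sH(q)+s^2a\le e^{-s(H(q)-sa)} .
\end{equation}
Now condition on an event $\{I^{u-1}=y,\,J=j\}$ of positive probability. The
probability that $I_u=i$ is proportional to
\[
  \tr\bigl(\omega_y\ox\omega_i\ox\rb^{\ox(n-u)}\bigr)Q_j
  =\tr\omega_iQ=\tr M_i\,\rb^{1/2}Q\rb^{1/2},
\]
where $Q\ge0$ arises by a partial trace and does not depend on $i$. Thus the
conditional distribution of $I_u$ is $\cM(\psi)$ for a state $\psi$, and its
entropy is at least $\Hh(\cM)$.

For fixed $z$, the number $P_t(x|z)$ is a product of $k$ conditional
probabilities of this kind. Sum $P_t(x|z)^{1+s}$ over the letters of $x$, from
the last to the first. By (\ref{eq:taylor}), each summation contributes a factor
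of at most $e^{-s(\Hh(\cM)-sa)}$. Averaging over $z$ gives the claim.
\end{proof}

\begin{theorem}[{Winter~\cite[Thm.~10]{Winter}}]
  \label{thm:main}
  Let $\cN$ be a Schur multiplier, $p$ any distribution on its input letters,
  and $\cM$ the associated measurement. Then
  \[
    L_W(\cN)\ge\Hh(\cM).
  \]
\end{theorem}

\begin{proof}
We may assume $\Hh(\cM)>0$. Fix $0<R<r<\Hh(\cM)$. By Lemma~\ref{lem:moment}
there is an $s\in(0,1]$ such that, for all $k,\ell,t$ and all POVMs of Eve,
\begin{equation}
  \label{eq:moment}
  \EE\,P_t(X_t|Z_t)^s\le e^{-skr}.
\end{equation}

\emph{1. The code.} Regard $\cI^k$ as a subset of the field $\FF$ of order
$2^{k\lceil\log_2a\rceil}$, whose elements we write as bit strings in a fixed
basis over $\FF_2$. Let $[v]$ denote the first $b=\lfloor kR/\log2\rfloor$ bits
of $v\in\FF$; there are enough bits because $R<\log a$. The secret key is a
uniform element $F\in\FF$. For $x\ne x'$ the product $F(x-x')$ is uniform, so
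\begin{equation}
  \label{eq:universal}
  \Pr\{[Fx]=[Fx']\}=2^{-b}.
\end{equation}
Adjoin $F$ to the i.i.d.\ experiment, independently of $(I^n,J)$, and set
\[
  K_t=[FX_t],\qquad K=(K_1,\dots,K_\ell).
\]
The messages are the $N=2^{b\ell}$ strings of $b\ell$ bits. To transmit $w$ with
key $f$, Alice sends a sample of $I^n$ conditioned on $(K,F)=(w,f)$. If this
event has probability zero, she sends some fixed string. Bob reads the blocks
$x_t$ and outputs $([fx_1],\dots,[fx_\ell])$. None of this depends on Eve's
POVM.

\emph{2. In the i.i.d.\ experiment, $K$ is nearly uniform given $J$ and $F$.}
Since $F$ is independent of $(X_t,Z_t)$,
\begin{equation}
\label{eq:hash}
\begin{split}
  \log2^b-H(K_t|Z_tF)
   &=\EE\log\Bigl(2^b\sum_{x:\,[Fx]=[FX_t]}P_t(x|Z_t)\Bigr)\\
   &\le\EE\log\bigl(1+2^bP_t(X_t|Z_t)\bigr)
    \ \le\ \frac{2^{bs}}{s}\,\EE\,P_t(X_t|Z_t)^s .
\end{split}
\end{equation}
The first inequality is Jensen's, applied to the average over $F$, together with
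(\ref{eq:universal}). The second holds because
$s\log(1+v)\le\log(1+v^s)\le v^s$ for $v\ge0$. By (\ref{eq:moment}), the last
expression is at most $\frac1se^{-sk(r-R)}$.

The pair $(Z_t,F)$ determines $J,F,K_1,\dots,K_{t-1}$. Hence the chain rule
gives $H(K|JF)\ge\sum_tH(K_t|Z_tF)$. With $U$ the uniform distribution on pairs
$(w,f)$, we obtain for the relative entropy
\[
  D(P_{KFJ}\,\|\,U\ox P_J)=\log N-H(K|JF)\le\frac{\ell}{s}\,e^{-sk(r-R)} .
\]
By Pinsker's inequality,
\begin{equation}
  \label{eq:eta}
  \|P_{KFJ}-U\ox P_J\|_1\le\eta:=\sqrt{2\ell/s}\;e^{-sk(r-R)/2}.
\end{equation}

\emph{3. The actual transmission.} Running the code amounts to replacing the
marginal $P_{KF}$ by $U$ and keeping the conditional distribution of $J$. This
moves the joint distribution by $\|P_{KF}-U\|_1$, which is at most $\eta$ by
(\ref{eq:eta}). So message, key and outcome are jointly within $2\eta$ of
$U\ox P_J$, and the code is $2\eta$-weakly-locked. Bob can err only if
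$P_{KF}(w,f)=0$, and these pairs have $U$-probability at most $\eta$.

For general $n$, take $k=\lfloor\sqrt n\rfloor$ and $\ell=\lfloor n/k\rfloor$,
and send a fixed letter in the spare channel uses. Then the key has $O(\sqrt n)$
bits, $\eta\to0$, and $\frac1n\log N\to R$.
\end{proof}

\begin{remark}
The simpler code also matches the key lengths and errors
of~\cite[Thm.~10 and Rem.~11]{Winter}. The key has $O(k)$ bits, and any $k$ with
$1\ll k\ll n$ gives rate $R$. By (\ref{eq:eta}), the choice
$k=\lceil C\log n\rceil$ with $C$ large yields any prescribed inverse-polynomial
error from a logarithmic key. For $\log n\ll k\ll n$ the error is
$e^{-\Omega(k)}$.
\end{remark}

\begin{example}[{\cite[Example~12]{Winter}}]
\label{ex:mub}
Let $\{\ket{v_{0i}}\}$ and $\{\ket{v_{1i}}\}$ be the standard and Fourier bases
of $\CC^d$. Take $2d$ letters $(c,i)$, with $\rho_{ci}=\proj{v_{ci}}$. For
uniform $p$ we have $M_{ci}=\frac12\proj{v_{ci}}$. The Maassen--Uffink
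relation~\cite{MaassenUffink} says that the outcome entropies of any state in
two mutually unbiased bases add up to at least $\log d$. Therefore
$\Hh(\cM)\ge\log2+\frac12\log d$. Conversely, for any $p$, Eve can measure in
one of the two bases at random, which shows $\Sacc\le\log2+\frac12\log d$.

To evaluate (\ref{eq:P}), let $(C,I)$ be distributed according to the diagonal
of $\sigma$. Then $S(\cN(\sigma))\le H(CI)$ by dephasing, and
$S(\cN^c(\sigma))\ge H(I|C)$ by concavity. Both are equalities for the maximally
mixed input. With Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} we
conclude that
\[
  P(\cN)=\log2,\qquad L_W(\cN)=\log2+\tfrac12\log d .
\]
\end{example}

\section{Locking at zero private capacity}
\label{sec:sym}

The preceding proof used only one property of the channel: there are input
states, indexed by $\cI$, which Bob can distinguish perfectly and which leave
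Eve with the states $\rho_i$. It therefore also yields Winter's second
separation. Let $\cS$ be the channel whose isometry is the inclusion
$\mathrm{Sym}^2(\CC^d)\hookrightarrow\CC^d\ox\CC^d$.

\begin{theorem}[{Winter~\cite[Thm.~13]{Winter}}]
  $P(\cS)=0$ and $L_W(\cS)\ge\frac12\log d$.
\end{theorem}

\begin{proof}
Since $\cS^c=\cS$, the first claim follows from (\ref{eq:P}). For the second,
fix $m$ and give the channel $\id_2\ox\cS^{\ox m}$ the inputs
\[
  \ket{c}\ox\ket{v_{ci_1}}^{\ox2}\ox\dots\ox\ket{v_{ci_m}}^{\ox2}.
\]
Bob reads $c$ and then $i_1,\dots,i_m$. Eve's states form two mutually unbiased
bases in dimension $d^m$, so $\Hh(\cM)\ge\log2+\frac m2\log d$ as in
Example~\ref{ex:mub}. The proof of Theorem~\ref{thm:main} thus gives codes for
$n$ uses of $\cS$, of asymptotic rate $\frac12\log d$, which consume $n/m+o(n)$
ideal qubits.

Choose $n_1<n_2<\cdots$ so that for $n\ge n_m$ these codes use at most $2n/m$
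ideal qubits, and $\epsilon$, $\delta$ and the shortfall in rate are at most
$1/m$. Using the $m$-th family for $n_m\le n<n_{m+1}$ proves the claim.
\end{proof}

\section{Conclusion and the exact capacity}
\label{sec:further}

Eve's quantum system entered the proof of Theorem~\ref{thm:main} only through
the moment bound (\ref{eq:moment}). To raise the rate, it is enough to prove
that bound for larger $r$. For an ensemble $\omega=(\omega_i)$ and $\alpha>1$,
define
\[
  \Phi_\alpha(\omega)
   =\sup_{\text{POVM }(Q_j)}\ \sum_j\bigl\|(\tr\omega_iQ_j)_i\bigr\|_\alpha
   =\sup_{\text{POVM }(Q_j)}\ \EE\,\bigl\|P_{I|J}(\cdot|J)\bigr\|_\alpha .
\]

\begin{proposition}
  \label{prop:mult}
  For $\alpha>1$ and finite ensembles $\omega,\omega'$, the product ensemble
  $\omega\ox\omega'=(\omega_i\ox\omega'_{i'})_{i,i'}$ satisfies
  $\Phi_\alpha(\omega\ox\omega')=\Phi_\alpha(\omega)\,\Phi_\alpha(\omega')$.
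\end{proposition}

The proof is in Appendix~\ref{app}. This is the case $\alpha>1$ of the
additivity conjectured in~\cite[eq.~(16)]{Winter}. Indeed, given a POVM $(M_i)$
and a state $\sigma$, put $\omega_i=\sqrt\sigma M_i\sqrt\sigma$. The ensemble
decompositions of $\sigma$ are exactly the families
$(\sqrt\sigma Q_j\sqrt\sigma)_j$ with $(Q_j)$ a POVM. So Winter's constrained
minimum output R\'enyi entropy $\Hh_\alpha(\cM|\sigma)$ equals
$-\frac{\alpha}{\alpha-1}\log\Phi_\alpha(\omega)$. The next formula appears
in~\cite[Thm.~15]{Winter} with that conjecture as a hypothesis.

\begin{theorem}
  \label{thm:capacity}
  Every Schur multiplier satisfies $L_W(\cN)=\max_p\Sacc(I|E)$.
\end{theorem}

\begin{proof}
Fix $p$ and $0<r<h:=\Sacc(I|E)$. By Proposition~\ref{prop:upper} and the proof
of Theorem~\ref{thm:main}, it suffices to establish (\ref{eq:moment}) for some
$s\in(0,1]$. Choose $\beta>0$ with $h-\beta a\ge r$, and put $\alpha=1+\beta$
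and $s=\beta/\alpha$. For any POVM on a single system, Jensen's inequality and
the first inequality in (\ref{eq:taylor}) give
\[
  \EE\,\|P_{I|J}(\cdot|J)\|_\alpha
   \le\bigl(1-\beta H(I|J)+\beta^2a\bigr)^{1/\alpha}\le e^{-sr}.
\]
Hence $\Phi_\alpha(\omega)\le e^{-sr}$.

In the i.i.d.\ experiment, for $y\in\cI^{k(t-1)}$, define operators $Q'_{jy}$ on
$E^k$ by
\[
  \tr\xi Q'_{jy}=\tr\bigl(\omega_y\ox\xi\ox\rb^{\ox k(\ell-t)}\bigr)Q_j
  \quad\text{for all }\xi .
\]
They form a POVM, and $\Pr\{X_t=x,\,Z_t=(j,y)\}=\tr\omega_xQ'_{jy}$. Also,
Jensen's inequality gives $\sum_xq_x(q_x^\beta)^{1/\alpha}\le\|q\|_\alpha$ for
every distribution $q$. By Proposition~\ref{prop:mult}, therefore,
\[
  \EE\,P_t(X_t|Z_t)^s\le\EE\,\|P_t(\cdot|Z_t)\|_\alpha
  \le\Phi_\alpha(\omega^{\ox k})=\Phi_\alpha(\omega)^k\le e^{-skr}.\qedhere
\]
\end{proof}

All our codes rely on Bob receiving the letters without noise. If he needs an
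error-correcting code, Eve no longer faces a product ensemble and the argument
does not apply. We make no claim about the value of $L_W$ for general channels.

\appendix

\section{Multiplicativity of $\Phi_\alpha$ via a supporting hyperplane}
\label{app}

We follow the method by which Audenaert, Fuchs, King and Winter~\cite{AFKW}
proved multiplicativity of the accessible fidelity: find an optimal dual
operator for each factor, and take the tensor product.

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
Product measurements give ``$\ge$''. For the other direction, define on positive
semidefinite operators
\[
  g(T)=\sup\Bigl\{\sum_j\|(\tr\omega_iQ_j)_i\|_\alpha\ :\
                   Q_j\ge0,\ \sum_jQ_j=T\Bigr\}.
\]
We have $0\le g(T)\le\tr\rb T$. The function $g$ is positively homogeneous and
superadditive, hence concave. As $\one$ is an interior point of its domain,
there is a Hermitian $\Lambda$ with $g(T)\le g(\one)+\tr\Lambda(T-\one)$ for all
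$T\ge0$. The choices $T=0$ and $T=2\cdot\one$ show that
$\tr\Lambda=g(\one)=\Phi_\alpha(\omega)$. Consequently
\begin{equation}
  \label{eq:dual}
  \|(\tr\omega_iQ)_i\|_\alpha\le g(Q)\le\tr\Lambda Q
  \quad\text{for all }Q\ge0,
\end{equation}
and in particular $\Lambda\ge0$. Choose $\Lambda'$ for $\omega'$ in the same
way.

Let $Q\ge0$ act on $E\ox E'$. Apply (\ref{eq:dual}) for $\omega'$ to the
positive operators $\tr_E(\omega_i\ox\one)Q$, and then (\ref{eq:dual}) for
$\omega$ to the positive operator $\tr_{E'}(\one\ox\Lambda')Q$. This gives
\[
  \sum_{i,i'}\bigl(\tr(\omega_i\ox\omega'_{i'})Q\bigr)^\alpha
  \le\sum_i\bigl(\tr(\omega_i\ox\Lambda')Q\bigr)^\alpha
  \le\bigl(\tr(\Lambda\ox\Lambda')Q\bigr)^\alpha .
\]
Take $\alpha$-th roots and sum over the elements $Q$ of a POVM. The result is
$\Phi_\alpha(\omega\ox\omega')\le\tr\Lambda\,\tr\Lambda'
=\Phi_\alpha(\omega)\Phi_\alpha(\omega')$.
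\end{proof}

\end{document}
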